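# A Short Regret Analysis for Bandit Learning on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that moves along the edges of a changing graph must first find the best arm and then travel to it. Chakraborty, Rege, Monteleoni and Chen bound the regret of a random-walk algorithm, LEX, for this problem. We derive their bound from one contraction estimate and Hoeffding's inequality. The proof needs no mixing time, no concentration of visit counts and no separate navigation analysis. Their statement omits a condition that their proof uses, and we show that it is false without it. Under that condition we obtain the theorem with the same exploration length and without its second term. The same argument sharpens their later theorem for a common stationary distribution and extends to Metropolis walks on graphs with changing degrees.

## 1 Introduction

Picture a survey robot looking for the best site for a transmitter in a flooded town. It can test only the site where it stands, and it can leave only by roads that are open at that moment. It must test every site often enough to recognize the best one, and then find its way back there.

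Chakraborty, Rege, Monteleoni and Chen [2] model this task as a multi-armed bandit on a dynamic graph. Their algorithm LEX explores by a random walk and then keeps walking until it meets the empirically best arm. Their main result [2, Theorem 1] concerns $(\alpha,\beta,\gamma,\nu)$-admissible graph sequences, defined below. It asserts that, with probability at least $1-\delta$,

$$R(T)=O\!\left(\frac{\alpha n^2\log(n/\delta)}{\nu\Delta_{\min}^2}+\frac{n^2\log n}{\nu(\gamma-\alpha\beta)}\right), \tag{1}$$

when the exploration length has the order of the first term.

Both that proof and the simpler one in the authors' later paper [3] first show that the walk mixes. They then show that visit counts concentrate, estimate the rewards, and bound a hitting time. This suggests a question:

> *Can one estimate on the walk control both finding the best arm and returning to it?*

It can. Each way in which LEX can fail has probability at most $\mathbb E[e^{-\Delta^2N/2}]$, where $N$ counts visits to one arm and $\Delta$ is a reward gap. This expectation is given by a product of matrices, whose norms we bound by Cauchy–Schwarz.

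One qualification is necessary. With no hypothesis beyond admissibility, (1) is false (Proposition 1). The proof in [2] relies on a further condition that the statement does not list. Our Theorem 1 proves the bound whenever that condition holds. Theorem 2 uses the same proof to strengthen the LEX theorem of [3]. Theorem 3 removes the omitted condition by using a Metropolis walk.

## 2 Model and Problem Formulation

### 2.1 Arms, Graphs and Regret

The arms form a set $A$ of size $n\ge2$. Arm $a$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu(a)$. There is a unique best arm $a^*$. For $a\ne a^*$ let $\Delta_a=\mu(a^*)-\mu(a)$, and let $\Delta_{\min}$ be the least of these gaps. It is convenient to set $\Delta_{a^*}=\Delta_{\min}$.

A sequence of undirected graphs $G_t=(A,E_t)$ is fixed in advance. The agent starts at an arbitrary $a_0$. In round $t$ it plays an arm $a_t$ equal to $a_{t-1}$ or adjacent to it in $G_t$. Its regret is $R(T)=\sum_{t=1}^T(\mu(a^*)-\mu(a_t))$.

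### 2.2 Conditions on the Graph Sequence

Write $d_t(u)=1+\deg_t(u)$. The *canonical kernel* of $G_t$ has $M_t(u,v)=1/d_t(u)$ when $v=u$ or $uv\in E_t$, and is zero elsewhere. It is reversible for the distribution proportional to $d_t$, which gives every arm mass at least $1/n^2$. If its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n$, its *gap* is $1-\max\{|\lambda_2|,|\lambda_n|\}$.

**Definition 1 (Admissible sequence [2]).** Let $\alpha\in\mathbb N$, $\beta\ge0$ and $\gamma,\nu\in(0,1]$. Cut the rounds into consecutive blocks of length $\alpha$, ignoring any remainder. A block is *good* if the union of its graphs is connected and has a canonical kernel with gap at least $\gamma$. The sequence is *$(\alpha,\beta,\gamma,\nu)$-admissible* if at least a fraction $\nu$ of the blocks are good and $\|M_t-M_{t-1}\|_2\le\beta$ for all $t\ge2$.

**The omitted condition.** The proof of (1) rests on [2, Lemma 5]. That lemma requires an integer $\tau=\tau_{\rm mix}\ge0$ and a number $0<\epsilon\le1/(2n^2)$ such that

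$$ne^{-(\gamma-\alpha\beta)\tau}\le\epsilon,\qquad \tau n\alpha\beta\le\epsilon/2,\qquad \tau<\alpha. \tag{2}$$

The first two inequalities define $\tau_{\rm mix}$. The third is needed because the number of visits guaranteed by the lemma is proportional to $\alpha-\tau_{\rm mix}$.

The first inequality gives $(\gamma-\alpha\beta)\tau\ge\log(2n^3)>1$, and in particular $\tau\ge1$. Hence (2) implies

$$\alpha\gamma\ge1\qquad\text{and}\qquad\beta<1/n. \tag{3}$$

We use only the weaker condition (3). Appendix A shows that neither half can be dropped.

## 3 The Lazy Exploration Algorithm

LEX takes an exploration length $L=T_{\exp}$ and transition kernels $K_t$ supported on the allowed moves. Unless we say otherwise, $K_t=M_t$.

**Algorithm 1 (LEX [2]).**

1. *Exploration.* In rounds $1,\dots,L$, move according to $K_t$ and record the rewards.
2. *Selection.* Let $\hat a$ maximize the empirical mean $\hat\mu$, where unvisited arms have $\hat\mu=0$.
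3. *Commitment.* Keep moving according to $K_t$ until the current arm is $\hat a$, and then stay there.

Let $(X_t)$ be the walk with kernels $K_t$ that never stops. It is independent of the rewards. LEX follows it up to the first $t\ge L$ with $X_t=\hat a$. We call $J_1=\{1,\dots,L\}$ and $J_2=\{L+1,\dots,2L\}$ the two *windows*.

## 4 Main Theoretical Results

### 4.1 Guarantees for the Canonical Walk

**Theorem 1 (High-probability regret of LEX).** *Let the graph sequence be $(\alpha,\beta,\gamma,\nu)$-admissible and satisfy (3), as it does whenever (2) holds. If $\delta\in(0,1)$ and*

$$L\ge\frac{36\,\alpha n^2\log(n/\delta)}{\nu\Delta_{\min}^2},$$

*then $R(T)\le2L$ with probability at least $1-\delta$.*

For $L$ of this order, the regret is bounded by the first term of (1) alone.

**Corollary 1 (Expected regret of LEX).** *For $T\ge2$, taking $\delta=1/T^2$ and the least permitted $L$ gives*

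$$\mathbb E[R(T)]=O\!\left(\frac{\alpha n^2\log(nT)}{\nu\Delta_{\min}^2}\right).$$

The proof will show that $\beta<1/n$ prevents any edge from changing. So the range covered by the original argument contains only constant graph sequences. Our simplification does not depend on this: the same proof handles the changing graphs of [3].

**Theorem 2 (Common stationary distribution).** *Suppose the kernels $M_1,M_2,\dots$ share a stationary distribution $\pi$, and any $W$ consecutive rounds include at least $\rho W>0$ whose kernel has gap at least $\gamma>0$. For $\delta\in(0,1)$ put*

$$\Psi=\max_{a\in A}\frac{\log(n/\delta)}{\pi(a)\Delta_a^2}.$$

*If $T\ge L\ge W+36\Psi/(\rho\gamma)$, then with probability at least $1-\delta$ we have $\hat a=a^*$ and $R(T)\le2L$.*

The corresponding result [3, Theorem 1] uses an exploration length of order $\big(W+(\rho\gamma)^{-1}\log(1/\min_a\pi(a))\big)\Psi$. Theorem 2 removes the logarithmic factor and makes $W$ additive.

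### 4.2 Guarantee for the Metropolis Walk

The *lazy Metropolis kernel* has $K_t(u,v)=1/(2\max\{d_t(u),d_t(v)\})$ for $uv\in E_t$ and keeps the remaining mass at $u$. To use it, the agent must see the degree of the neighbor it proposes to visit. This is slightly more information than the canonical walk needs.

**Theorem 3 (Changing degrees).** *Let $\alpha\beta\le1$, and suppose each window, viewed as a sequence of its own, is $(\alpha,\beta,\gamma,\nu)$-admissible. If $\delta\in(0,1)$ and LEX uses the lazy Metropolis kernel with*

$$L\ge\frac{229\,\alpha n^2\log(n/\delta)}{\nu\Delta_{\min}^2},$$

*then $R(T)\le2L$ with probability at least $1-\delta$.*

This covers all parameters for which the denominator $\gamma-\alpha\beta$ in (1) is positive. Lemmas 5 and 6 of [2] likewise assume admissibility separately in the two phases. Some such assumption is unavoidable (Appendix A.3).

### 4.3 Discussion: What Becomes Simpler

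| Task | Proof in [2] | Proof in [3] | Proof here |
|---|---|---|---|
| Control the walk | Averaged kernels, eigenvalue perturbation, total-variation mixing | Total-variation mixing | One norm inequality (Lemma 1) |
| Concentrate visit counts | Block martingale and Azuma's inequality | Thinning and a Chernoff bound for adapted variables | Not needed |
| Compare rewards | Hoeffding | Hoeffding | Hoeffding |
| Navigate | Hitting-time lemma | Mixing argument repeated after exploration | One more term in the union bound |

Appendix B contains the whole proof of Theorems 1 and 2. Appendix C adds one lemma for Theorem 3.

## 5 Related Work

Zhang, Johansson and Li [12] study bandits with movement on a fixed graph. The model and algorithm used here come from [2], and particular random graph processes are treated in [4]. The closest later work is [3], which replaces admissibility by the hypothesis of Theorem 2. It observes that good blocks may all arrive too late, and it mentions Metropolis kernels as an alternative to the canonical walk.

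Our tools have clear precedents. Bounding an exponential moment by the norm of a reweighted kernel is the method of Gillman [5] and Lezaud [7]. Shimizu and Shiraga [11, Lemma 1.11] multiply norms of killed kernels to bound hitting times on dynamic graphs. Lemma 1 is a version of their argument in which a visit is discounted instead of killing the walk.

Tracking the decrease of a squared norm on changing graphs appears in [8, 10]. The quadratic hitting time of the Metropolis walk is due to Nonaka et al. [9], and [11] extends it to sequences of connected graphs. Appendix C adapts the classical shortest-path argument behind such bounds.

Avin, Koucký and Lotker [1] showed that changing degrees can make a vertex very hard to reach. Proposition 1 produces a slowdown of this kind while consecutive kernels stay close.

## 6 Conclusion

One exponential moment of the visit count controls both identification and navigation for LEX. This gives a short proof of the regret bound of [2] throughout the range of its original argument, and of a sharper form of its successor in [3]. We leave open whether an agent that cannot see its neighbors' degrees can attain (1) in the setting of Theorem 3.

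## A Why Admissibility Alone Is Insufficient

These examples explain the hypotheses of our theorems. The proofs of the theorems do not use them.

### A.1 The restriction on $\beta$ cannot be dropped

**Proposition 1.** *Let $m\ge2$, $n=m^4+2m+1$ and $T=\lfloor m^9/12\rfloor$. There is a $(4,\sqrt{6/m},1/4,1)$-admissible instance with $\Delta_{\min}=1$ on which canonical LEX has $R(T)=T$ with probability at least $1/2$, for every exploration length.*

Here $\alpha\gamma=1$ and $\alpha\beta\to0$. For $\delta=1/4$, the bound (1) would be $O(m^8\log m)=o(T)$, so it fails.

*Proof.* Take a clique $C$ of size $m^4$ with a subset $S$ of size $m^2$. Add two sets $U_0,U_1$ of size $m$ and the arm $a^*$. In round $t$, with $i=t\bmod2$, join $U_i$ completely to $C\cup\{a^*\}$ and join $U_{1-i}$ completely to $S$. Arm $a^*$ pays $1$ and all others pay $0$. Start in $C\setminus S$.

**Step 1: Every block is good.** In the union graph of a block, one canonical step from any vertex lands outside $a^*$ with probability at least $4/5$. From there, the next step reaches each vertex of $C$ with probability at least $1/n$. The rows of the squared kernel therefore share mass at least $4m^4/(5n)>1/2$. So the squared kernel at least halves $\max f-\min f$ for every $f$. Every nonconstant eigenfunction thus has $\lambda^2\le1/2$, and the gap exceeds $1/4$.

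**Step 2: The kernels change slowly.** The uniform distributions on sets $N,N'$ have squared Euclidean distance $|N\triangle N'|/(|N||N'|)$. The squared norm of a row of $M_t-M_{t-1}$ is therefore at most $2/m$ at $a^*$, at most $m^{-2}$ on $U_0\cup U_1$, and at most $2m^{-7}$ on $C$. These sum to at most $6/m$, and the Frobenius norm bounds the spectral norm.

**Step 3: The walk rarely reaches $a^*$.** Let $u_t$ and $s_t$ be the probabilities that the walk has avoided $a^*$ through time $t$ and is then in $U_0\cup U_1$ or in $S$, respectively. We have $u_0=s_0=0$ and

$$u_t\le2m^{-3}+m^{-2}u_{t-1},\qquad s_t\le m^{-2}+u_{t-1}.$$

By induction, $u_t\le3m^{-3}$ and $s_t\le3m^{-2}$.

A first arrival at $a^*$ in round $t$ requires $t\ge2$ and $X_{t-1}\in U_i$, where $i=t\bmod 2$. In round $t-1$, the set $U_i$ was adjacent only to $S$. This arrival therefore has probability at most

$$\big(m^{-3}s_{t-2}+m^{-2}u_{t-2}\big)\,m^{-4}\le6m^{-9}.$$

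So with probability at least $1/2$ the walk avoids $a^*$ for all $T$ rounds. LEX visits only vertices that the walk has visited. ∎

### A.2 The restriction on $\alpha\gamma$ cannot be dropped

Use the classical lollipop graph in every round: a clique $C$ of size $m$, with a path of $m$ further vertices running from $c\in C$ to $a^*$. This sequence is $(1,0,\gamma,1)$-admissible for some $\gamma>0$. Let $a^*$ pay $1$ and all other arms pay $1/2$.

Start from the stationary distribution $\pi$ conditioned on $C$. Then, for all $t$,

$$\Pr(X_t=c)\le\frac{\pi(c)}{\pi(C)}=\frac{m+1}{m^2+1}.$$

Before the walk reaches $a^*$, its distance from $C$ has drift $1/(m+1)$ at $c$ and drift zero elsewhere. Stopping the walk at $a^*$ gives

$$m\Pr(\text{the walk reaches }a^*\text{ by time }L)\le L/m^2.$$

With $\delta=1/4$ and $L=O(n^2\log n)$, LEX therefore selects a wrong arm with probability $1-o(1)$. Its regret then grows linearly in $T$, whereas (1) does not depend on $T$.

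### A.3 Good blocks cannot all come late

Let $n$ and $T\ge3n$ be even. Use two disjoint cliques of size $n/2$ for $T/2$ rounds. Then add one new perfect matching between them per round until the graph is complete.

Every graph in this sequence is regular. Adding a matching with permutation matrix $\Pi$ changes the kernel by $(\Pi-M_{t-1})/d_t$, which has norm at most $4/n$. The sequence is thus $(1,4/n,1,1/3)$-admissible. Yet any agent that starts in the clique not containing $a^*$ has regret at least $\Delta_{\min}T/2$.

## B Appendix: Analysis for LEX

Lemma 1 bounds an exponential moment of the visit count, and Lemma 2 turns this into a regret bound. The theorems then follow by checking one inequality.

Let the kernels $K_t$ share a stationary distribution $\pi$ with $\min_u\pi(u)\ge1/n^2$. For $f:A\to\mathbb R$ write $\|f\|^2=\sum_u\pi(u)f(u)^2$. Jensen's inequality gives $\|K_tf\|\le\|f\|$.

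Given $h:A\to(0,\infty)$, call an interval of rounds $\{s+1,\dots,t\}$ *$h$-leveling* if $P=K_{s+1}\cdots K_t$ satisfies

$$\|g-g(a)\|^2\le h(a)\big(\|g\|^2-\|Pg\|^2\big)\qquad\text{for all }g:A\to\mathbb R\text{ and }a\in A. \tag{4}$$

In words, $P$ can nearly preserve the norm of $g$ only if $g$ is nearly constant.

**Lemma 1 (Discounted visits).** *Suppose a window contains $k$ disjoint $h$-leveling intervals. Let $N$ count the visits of $(X_t)$ to $a$ in that window. For $\theta\in(0,1]$ and $H=h(a)+1/(\theta\pi(a))$,*

$$\mathbb E\big[e^{-\theta N/2}\big]\le n\,e^{-k/(4H)}.$$

*Proof.* **Step 1: One interval.** Let $D$ multiply the value of a function at $a$ by $e^{-\theta/2}$ and leave its other values unchanged. For any $f$, the function $g=Df$ satisfies

$$\|f\|^2-\|g\|^2=(e^\theta-1)\pi(a)g(a)^2\ge\theta\pi(a)g(a)^2. \tag{5}$$

Let $P$ satisfy (4). The triangle inequality and Cauchy–Schwarz, followed by (4) and (5), give

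$$\begin{aligned}
\|Pg\|^2\le\|g\|^2&\le\big(\|g-g(a)\|+|g(a)|\big)^2\\
&\le H\left(\frac{\|g-g(a)\|^2}{h(a)}+\theta\pi(a)g(a)^2\right)\le H\big(\|f\|^2-\|Pg\|^2\big).
\end{aligned}$$

Since $H\ge1$, it follows that $\|PDf\|^2\le\frac{H}{H+1}\|f\|^2\le e^{-1/(2H)}\|f\|^2$.

**Step 2: The whole window.** Let $N'\le N$ count only the visits made in the last round of each of the $k$ intervals. Let $F(x)$ be the expectation of $e^{-\theta N'/2}$ when the walk is at $x$ just before the window.

By the Markov property, $F$ is the product of the window's kernels, with $D$ inserted after each of the $k$ intervals, applied to the constant function $1$. This product has $k$ factors of the form $PD$, and its other factors have norm at most $1$. Hence $\|F\|\le e^{-k/(4H)}$. Finally, $F(x)\le\|F\|/\sqrt{\pi(x)}\le n\|F\|$ for every $x$. ∎

**Lemma 2 (From visits to regret).** *Suppose $J_1$ and $J_2$ each contain $k$ disjoint $h$-leveling intervals, where*

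$$k\ge12\log(n/\delta)\,\max_{a\in A}\left(h(a)+\frac1{\pi(a)\Delta_a^2}\right). \tag{6}$$

*Then with probability at least $1-\delta$ we have $\hat a=a^*$ and $R(T)\le2L$.*

*Proof.* Consider the following $n+1$ events:

- for each $a\ne a^*$, the event $\hat\mu(a)\ge\mu(a)+\Delta_a/2$;
- the event $\hat\mu(a^*)\le\mu(a^*)-\Delta_{a^*}/2$;
- the event that $(X_t)$ does not visit $a^*$ during $J_2$.

If none occurs, then $\hat\mu(a)<\mu(a^*)-\Delta_{\min}/2<\hat\mu(a^*)$ for every $a\ne a^*$. So LEX selects $a^*$ and settles there by round $2L$, which gives $R(T)\le2L$.

Hoeffding's inequality [6] says that an average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $\varepsilon$ with probability at most $e^{-2N\varepsilon^2}$. The same holds for deviations below the mean.

Condition on the walk, which is independent of the rewards. The reward event for arm $a$ then has probability at most $e^{-\Delta_a^2N/2}$, where $N$ counts visits to $a$ in $J_1$. This remains true when $N=0$. The indicator of the last event is at most the same expression, with $a=a^*$ and $N$ counted in $J_2$.

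By Lemma 1 with $\theta=\Delta_a^2$, and by (6), each of the events has probability at most $n(\delta/n)^3$. Their union has probability at most $(n+1)\delta^3/n^2\le\delta$. ∎

*Proof of Theorems 1 and 2 and Corollary 1.*

**1. A round with a spectral gap is leveling.** Suppose $M_t$ has gap at least $\gamma>0$. Its stationary distribution $\pi$ is then unique, so $\pi$ is proportional to $d_t$ and $\min\pi\ge1/n^2$. Put $\bar g=\sum_u\pi(u)g(u)$. By reversibility, $\|M_t(g-\bar g)\|\le(1-\gamma)\|g-\bar g\|$. Therefore

$$\|g\|^2-\|M_tg\|^2=\|g-\bar g\|^2-\|M_t(g-\bar g)\|^2\ge\gamma\|g-\bar g\|^2.$$

On the other hand,

$$\|g-g(a)\|^2=\|g-\bar g\|^2+(g(a)-\bar g)^2\le\frac2{\pi(a)}\|g-\bar g\|^2.$$

So the single round $\{t\}$ satisfies (4) with $h(a)=2/(\gamma\pi(a))$. Since $\gamma,\Delta_a\le1$, condition (6) holds as soon as

$$k\ge36\Psi/\gamma, \tag{7}$$

with $\Psi$ as in Theorem 2.

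**2. Theorem 1.** We may assume $T>2L$, since always $R(T)\le T$. Then $T\ge\alpha$, so at least one block is good.

Adding or deleting an edge changes some entry of the canonical kernel by at least $1/n$, and the spectral norm bounds every entry in absolute value. Since $\beta<1/n$, all the graphs are equal. They equal the union graph of a good block, so every round has gap at least $\gamma$.

We may therefore take $k=L$. Condition (7) follows from $1/\gamma\le\alpha$, $\nu\le1$ and $\Psi\le n^2\log(n/\delta)/\Delta_{\min}^2$. Lemma 2 gives the theorem.

**3. Corollary 1.** We have $\mathbb E[R(T)]\le2L+\delta T=2L+1/T$.

**4. Theorem 2.** Each window contains at least $\rho W\lfloor L/W\rfloor\ge\rho(L-W)\ge36\Psi/\gamma$ rounds with gap at least $\gamma$. So (7) holds and Lemma 2 applies. ∎

## C Appendix: Analysis for the Metropolis Walk

The lazy Metropolis kernels are symmetric, so we take $\pi$ uniform. They also satisfy $K_t(x,x)\ge1/2$. It remains to verify (4).

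**Lemma 3 (Connected blocks are leveling).** *Suppose $\alpha\beta\le1$. Consider a block of $\alpha$ rounds whose union graph is connected and whose consecutive canonical kernels differ by at most $\beta$ in spectral norm. For the lazy Metropolis kernels, this block is $h$-leveling with $h\equiv18n^2$.*

*Proof.* Number the rounds $1,\dots,\alpha$. Let $b(x)$ be one plus the degree of $x$ in the union graph, so that $d_t(x)\le b(x)$.

**Step 1: The loss of norm is a sum of squares.** Put $g_\alpha=g$ and $g_{t-1}=K_tg_t$, so that $g_0=Pg$. The rows and columns of each $K_t$ sum to one. Expanding the squares and telescoping gives

$$Q:=\sum_{t=1}^{\alpha}\sum_{x,y}K_t(x,y)\big(g_{t-1}(x)-g_t(y)\big)^2=n\big(\|g\|^2-\|Pg\|^2\big).$$

Form an undirected network on $A\times\{0,\dots,\alpha\}$. Whenever $K_t(x,y)>0$, join $(x,t-1)$ to $(y,t)$ by a link of length $1/K_t(x,y)$. Suppose a route of length at most $r$ joins $(u,\alpha)$ to $(a,\alpha)$. After erasing its loops, Cauchy–Schwarz along the route gives $(g(u)-g(a))^2\le rQ$. To prove (4), it therefore suffices to find such a route with $r=18n$ for all $u,a$.

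**Step 2: Crossing one edge.** Let $xy$ be an edge of the union graph, and let $t$ be the last round of the block in which it is present. We claim that

$$\alpha-t+1\le\min\{b(x),b(y)\}.$$

This is clear if $t=\alpha$. Otherwise the edge disappears in round $t+1$, so $1/d_t(x)=M_t(x,y)-M_{t+1}(x,y)\le\beta\le1/\alpha$. Thus $b(x)\ge\alpha$, and likewise $b(y)\ge\alpha$.

Go from $(x,\alpha)$ down to $(x,t-1)$, across to $(y,t)$, and up to $(y,\alpha)$. Each link that keeps the arm fixed has length at most $2$. The total length is at most

$$4\min\{b(x),b(y)\}+2\max\{b(x),b(y)\}\le3\big(b(x)+b(y)\big).$$

**Step 3: Crossing the graph.** Take a shortest path $x_0,\dots,x_\ell$ from $u$ to $a$ in the union graph. Any vertex is equal or adjacent to at most three of the $x_i$, since otherwise the path could be shortened. Hence $\sum_i b(x_i)\le3n$. Joining the routes from Step 2 gives total length at most $6\sum_i b(x_i)\le18n$. ∎

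*Proof of Theorem 3.* Put $\Lambda=n^2\log(n/\delta)/\Delta_{\min}^2$, which exceeds $1$. With $h\equiv18n^2$ and $\pi\equiv1/n$, the right side of (6) is at most $12\cdot19\Lambda=228\Lambda$. Each window contains at least $\nu\lfloor L/\alpha\rfloor\ge229\Lambda-1\ge228\Lambda$ good blocks. These are $h$-leveling by Lemma 3, so Lemma 2 gives the result. ∎
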